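# Quantum contextual bandits that keep their measured copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a recommender system for quantum data in which the learner keeps the systems it has measured. In each round the learner receives a two-outcome observable and recommends one of $k$ unknown $n$-qubit states. It obtains the measurement outcome as a reward, together with the collapsed copy. For fixed $k$ we determine the minimax regret at every horizon $T$, up to factors polynomial in $n$ and $\log T$. With $d=2^n$, it is $\min\{\sqrt{dT},T^{3/4}\}$ without quantum memory and $\min\{\sqrt{dT},T^{2/3}\}$ with quantum memory. For Pauli contexts, quantum memory lowers the regret further to $\tilde O(k\sqrt{nT})$, an exponential improvement in $n$. The main tool is an entropy inequality which limits how much a family of two-outcome measurements can erase about its own expectation values.

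## I. Introduction

A recommender system has to learn from the same interactions on which its performance is judged. Contextual bandits model this situation: a learner sees a context, selects an action, and observes the reward of that action only. In the quantum contextual bandit (QCB) of Brahmachari, Lumbreras and Tomamichel [1], the contexts are observables, the actions are unknown $d$-dimensional states, and the reward is a measurement outcome. By reducing to classical linear bandits they obtain regret $\tilde O(d\sqrt{kT})$, with a matching lower bound for long horizons. This is exponential in the number of qubits unless the contexts span a small space.

Bandits over quantum states were introduced in [2] and developed in [3]. The role of measurement design in bandits without contexts is examined in [4]. Outside the bandit setting, most outcome probabilities can be predicted from a number of observations linear in $n$ [5,6]. Given intact copies of a state, classical shadows [7] and recent shadow tomography protocols [8,9] estimate many observables at once, and quantum memory can give exponential savings [10]. Post-measurement states have been studied for repeated estimation of pure states [11] and for testing unknown measurements [12].

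We are interested in a resource that the classical reduction discards, namely the measured system itself. Shadow tomography does not apply to it directly, because the learner never holds an intact copy. Every copy has already been measured with an observable that the learner did not choose. The damage can be severe: measuring a Pauli operator erases the expectation of every Pauli operator that anticommutes with it.

In this work we determine what the collapsed copies are worth. For fixed $k$, and up to factors polynomial in $n$ and $\log T$, Theorems 3 and 9 give the following minimax regrets.

| Learner | All two-outcome contexts | Pauli contexts |
|---|---|---|
| Without quantum memory | $\min\{\sqrt{dT},\,T^{3/4}\}$ | $\min\{\sqrt{dT},\,T^{3/4}\}$ |
| With quantum memory | $\min\{\sqrt{dT},\,T^{2/3}\}$ | $\sqrt T$ |

The upper bound $T^{3/4}$ uses only rewards. It follows by standard arguments from the learnability of states and is included for completeness. The other upper bounds are, to our knowledge, new, and the central one is $T^{2/3}$. We also show that it fails for some observables with a bounded number of outcomes. Along the way we settle the version of Aaronson's learning problem [5] in which the collapsed copies are kept: root-mean-square error $\epsilon$ takes $\min\{d,1/\epsilon\}/\epsilon^2$ samples, up to logarithmic factors in $d$ and $1/\epsilon$.

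Section II defines the model and Section III proves the lower bounds. Section IV proves the entropy inequality and builds the algorithm on it. Section V applies the results to the recommendation of low energy states.

## II. The model

Throughout, $d=2^n\ge 8$, $\ell=\ln(2d)$ and $k\ge2$. The letters $c,C$ denote positive absolute constants whose values may change. We write $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Hilbert–Schmidt inner product and norm. The matrices $X,Z$ are single-qubit Pauli operators. A *reflection* is a Hermitian $O$ with $O^2=I$. Measuring it and averaging over the outcome applies
$$\mathcal P_O(\rho)=\tfrac12(\rho+O\rho O),$$
which is an orthogonal projection in Hilbert–Schmidt space.

**Definition 1 (QCB with collapsed copies).** An instance consists of unknown states $\rho_1,\dots,\rho_k$ on $\mathbb C^d$ and an unknown distribution $\mu$ on reflections. In each round $t\in[T]$:

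1. The learner receives an independent context $O_t\sim\mu$.
2. It chooses an action $a_t\in[k]$.
3. A fresh copy of $\rho_{a_t}$ is measured with the projectors $(I\pm O_t)/2$. The learner receives the outcome $r_t\in\{\pm1\}$ and the collapsed copy.

A learner *with quantum memory* may store these copies and process them jointly. A learner *without quantum memory* measures each copy on arrival, with any adaptively chosen POVM, and keeps only classical data. We speak of *Pauli contexts* if $\mu$ is supported on signed tensor products of Pauli matrices. The regret is
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Big[\max_a \operatorname{Tr}(\rho_aO_t)-r_t\Big].$$

We write $S$ and $D$ for von Neumann entropy and relative entropy. We use data processing, Pinsker's inequality, Uhlmann's theorem, the Kadison–Schwarz inequality, and the standard bounds
$$\|\sqrt\sigma-\sqrt\tau\|_2^2\le D(\sigma\|\tau)\le \operatorname{Tr}[(\sigma-\tau)^2\tau^{-1}].\tag{1}$$
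We also use the matrix Khintchine inequality [13]. For Hermitian $p\times p$ matrices $H_t$ and independent uniform signs $\xi_t$,
$$\mathbb E\Big\|\sum_t\xi_tH_t\Big\|^2\le C\ln(2p)\,\Big\|\sum_tH_t^2\Big\|.\tag{2}$$

## III. Lower bound

We use Assouad's method. The contexts are uniform on $O_1,\dots,O_M$. The first action is a state $\rho_\theta$, indexed by $\theta\in\{\pm1\}^M$, with $\operatorname{Tr}(\rho_\theta O_i)=\theta_i\Delta$. All other actions equal the average of $\rho_\theta$ over $\theta$, so they have mean reward zero. Let $\theta^{(i)}$ be $\theta$ with entry $i$ flipped, and let $\Omega^t_\theta$ be the state of everything the learner holds after $t$ rounds.

**Lemma 2.** *If $\sum_iD(\Omega^t_\theta\|\Omega^t_{\theta^{(i)}})\le M/2$ for all $\theta$ and $t\le T$, then $\mathrm{Regret}_T\ge T\Delta/4$ for some $\theta$.*

*Proof.* By Pinsker's and Jensen's inequalities, the trace distance between $\Omega^t_\theta$ and $\Omega^t_{\theta^{(i)}}$ is at most $1/2$ on average over $(\theta,i)$. The next context index $i$ is independent of the past, and deciding whether to play the first action amounts to guessing $\theta_i$. For uniform $\theta$ the guess is wrong with probability at least $1/4$. Each wrong guess costs $\Delta$. ∎

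The reward can be read again from the collapsed copy. Hence any learner can be simulated for $t$ rounds from $t$ independent pairs $(j,\mathcal P_{O_j}\rho_\theta)$ with $j$ uniform. If $\mathcal P_{O_j}\rho_\theta$ depends only on $\theta_j$, data processing gives
$$\sum_iD(\Omega^t_\theta\|\Omega^t_{\theta^{(i)}})\le T\max_i D(\mathcal P_{O_i}\rho_\theta\|\mathcal P_{O_i}\rho_{\theta^{(i)}}).\tag{3}$$

**Theorem 3.** *For every $T\ge1$ the worst-case regret is at least*

- *(a) $c\min\{\sqrt{dT},T^{2/3}\}$ for every learner;*
- *(b) $c\min\{\sqrt{nT},T^{3/4}\}$ for every learner, with Pauli contexts;*
- *(c) $c\,n^{-3}\min\{\sqrt{dT},T^{3/4}\}$ for every learner without quantum memory, with Pauli contexts.*

*Proof.* (a) We hide each sign in a block of small weight. The only context that does not erase the sign mixes that block with a heavy block of noise.

Write $\mathbb C^d=\mathbb C^{d/2}\otimes\mathbb C^2$, with basis $|0\rangle,\dots,|d/2-1\rangle$ for the first factor. Take $M=\min\{d/2-1,\lfloor T^{1/3}\rfloor\}$ and $\Delta=\sqrt{M/(224T)}$. Define
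$$H_i=\frac{|i\rangle\langle i|-|0\rangle\langle0|+|0\rangle\langle i|+|i\rangle\langle0|}{\sqrt2},\qquad O_i=H_i\otimes X+\sum_{j\ne0,i}|j\rangle\langle j|\otimes Z,$$
$$\rho_\theta=|0\rangle\langle0|\otimes\frac I4+\sum_{j=1}^M|j\rangle\langle j|\otimes\Big(\frac I{4M}+\frac{\theta_j\Delta}{\sqrt2}X\Big).$$
Each $O_i$ is a reflection. Each $\rho_\theta$ is a state because $\Delta\le1/(14M)$, and $\operatorname{Tr}(\rho_\theta O_i)=\theta_i\Delta$. Since $\mathcal P_Z(X)=0$, the state $\mathcal P_{O_i}\rho_\theta$ depends only on $\theta_i$.

This dependence is confined to the invariant subspace $\mathrm{span}\{|0\rangle,|i\rangle\}\otimes\mathbb C^2$. There the state is at least $I/28$, because $\frac12(|0\rangle\langle0|+H_i|0\rangle\langle0|H_i)$ has nonzero eigenvalues $(1\pm2^{-1/2})/2>1/7$. Flipping $\theta_i$ changes the state by at most $2\Delta$ in Hilbert–Schmidt norm. By (1), the right side of (3) is at most $112T\Delta^2=M/2$, so Lemma 2 applies.

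(b) Take $M=\min\{2n+1,\lfloor\sqrt T\rfloor\}$ pairwise anticommuting Pauli operators $O_i$, set $\Delta=\sqrt{M/(16T)}$, and let
$$\rho_\theta=\frac1d\Big(I+\Delta\sum_i\theta_iO_i\Big).\tag{4}$$
This is a state since $\Delta\sqrt M\le1/4$. We have $\mathcal P_{O_i}\rho_\theta=(I+\Delta\theta_iO_i)/d$. The right side of (3) is therefore at most $8T\Delta^2=M/2$.

(c) Liu's restricted isometry theorem [14, Theorem 2.1], in rank one, provides a list of $m=O(d\ln^6d)$ Pauli operators $P_i$ such that
$$\sum_i\langle\psi|P_i|\psi\rangle^2\le\kappa:=4m/d$$
for every unit vector $\psi$. Testing on eigenvectors shows that no operator occurs more than $\kappa$ times. So the list contains at least $d/4-1$ distinct nonidentity operators.

Keep $M=\min\{d/4-1,\lfloor\sqrt T\rfloor\}$ of them as contexts, and use (4) with $\Delta=\sqrt{M/(16\kappa T)}$. By Cauchy–Schwarz, $\|\sum_i\theta_iO_i\|\le\sqrt{\kappa M}$, so $\rho_\theta\ge I/(2d)$.

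Given the history and the context, a round in which the first action is played applies some POVM $\{E_y\}$ to one copy of $\rho_\theta$. By convexity, $\sum_i(\operatorname{Tr}E_yO_i)^2\le\kappa(\operatorname{Tr}E_y)^2$. The outcome distributions thus satisfy
$$\sum_iD(p_\theta\|p_{\theta^{(i)}})\le\sum_y\sum_i\frac{(2\Delta\operatorname{Tr}(E_yO_i)/d)^2}{\operatorname{Tr}(E_y)/(2d)}\le8\kappa\Delta^2,$$
with integrals in place of sums for continuous outcomes. Other rounds carry no information about $\theta$. The chain rule bounds the sum in Lemma 2 by $8\kappa\Delta^2T=M/2$. Finally, $\kappa=O(n^6)$. ∎

The next result shows that our upper bounds must use the fact that there are only two outcomes.

**Proposition 4.** *Allow contexts of norm at most one with at most 24 distinct eigenvalues, measured with their spectral projectors. Then no learner, even with quantum memory, has regret $\mathrm{poly}(n)\,T^\alpha$ with $\alpha<3/4$.*

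*Proof.* Grolmusz [15] constructs $M\ge\exp(c\ln^2h/\ln\ln h)$ vectors $u_i\in\mathbb Z_6^h$ such that $u_i\cdot u_j=0$ if and only if $i=j$. In particular $u_i\ne0$, and $u_i\ne\pm u_j$ for $i\neq j$.

In dimension $p=6^h$, which fits into $n=O(h)$ qubits, let $\mathsf X^u$ and $\mathsf Z^u$ be the shift and phase operators. Writing $\operatorname{Re}$ for the Hermitian part, put
$$G_i=\operatorname{Re}\mathsf Z^{u_i},\qquad O_i=\tfrac12G_i+\tfrac1{10}\operatorname{Re}\big(e^{\sqrt{-1}}\,\mathsf X^{u_i}\big).$$
The two terms commute. Each of the at most $4\cdot6$ eigenvalues of $O_i$ determines those of $G_i$ and $\mathsf X^{u_i}$. Measuring $O_i$ therefore preserves $G_i$. It erases $G_j$ for $j\ne i$, because conjugation by $\mathsf X^{u_i}$ multiplies $\mathsf Z^{u_j}$ by a nontrivial sixth root of unity.

Take $T=\lceil M^2\ln(200p)\rceil$, $\Delta=\sqrt{M/(16T)}$ and $\rho_\theta=(I+\Delta\sum_i\theta_iG_i)/p$. Let the other actions be $I/p$. Hoeffding's inequality on each diagonal entry shows that $\rho_\theta$ is a state for at least 99% of the $\theta$. Replace the remaining ones by $I/p$.

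For at least 98% of the pairs $(\theta,i)$, neither $\rho_\theta$ nor $\rho_{\theta^{(i)}}$ was replaced. For such a pair, the mean rewards at context $i$ have opposite signs and magnitude at least $\Delta/4$. As in (b), $D(\Omega^t_\theta\|\Omega^t_{\theta^{(i)}})\le8T\Delta^2/M=1/2$. The argument of Lemma 2 gives regret at least $cT\Delta\ge cT^{3/4}n^{-1/4}$, and $T$ is superpolynomial in $n$. ∎

*Remark.* The reward-only lower bound $\Omega(d\sqrt{kT})$ is stated in [1] for all $T\ge kd^2$. At $T=kd^2$ its construction puts constant coefficients on about $d^2/k$ Pauli operators, which violates $\operatorname{Tr}\rho^2\le1$ when $k\ll d$. The construction is valid for sufficiently long horizons, where it does not conflict with our bounds.

## IV. Algorithm

We first show that the average collapse can be approximately inverted on the contexts themselves. We then turn the inverse into an estimator, and the estimator into a bandit strategy.

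### A. Inverting the average collapse

Fix arbitrary reflections $O_1,\dots,O_N$ and write $\mathbb E_t$ for the average over $t\in[N]$. Set
$$\Phi=\mathbb E_t\mathcal P_{O_t},\qquad \mathcal Q=1-\Phi.$$
Both maps are self-adjoint with spectrum in $[0,1]$. For any family $(B_t)$, write $B_\xi=N^{-1/2}\sum_t\xi_tB_t$ with independent uniform signs $\xi_t$.

**Theorem 5.**

- *(i) There are Hermitian $Y_t$ with $O_t=\Phi(Y_t)$ and $\mathbb E_t\langle Y_t,\Phi Y_t\rangle\le60\,d\,\ell$.*
- *(ii) For every integer $m\ge1$ there are Hermitian $Y_t,B_t$ with $O_t=\Phi(Y_t)+B_t$ and*
$$\|\mathbb E_tY_t^2\|\le\Lambda m,\qquad\mathbb E_\xi\|B_\xi\|^2\le\Lambda/m,\qquad\Lambda=C\ell^3\ln(2m).$$

In (ii), the term $\Phi(Y_t)$ can be read from the collapsed copies with variance of order $\Lambda m$. The remainder has small Rademacher complexity, so it can be learned quickly from the rewards.

The map $\mathcal Q$ is not a channel, but it becomes part of one after adding a qubit. On $\mathcal K=\mathbb C^d\otimes\mathbb C^2$ define
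$$U_t=O_t\otimes X,\qquad W_t=O_t\otimes Z,\qquad\Psi=\mathbb E_t\mathcal P_{U_t},\qquad L=1-\Psi.$$
Then $\Psi(Y\otimes Z)=\mathcal Q(Y)\otimes Z$, and $U_t$ anticommutes with $W_t$.

Let $\mathcal H$ be the real Hilbert space of Hermitian operators on $\mathcal K$ that commute with $I\otimes Z$. It has dimension $2d^2$. The maps $\Psi$ and $\mathcal J_t(A)=\frac12(W_tA+AW_t)$ are self-adjoint on $\mathcal H$, and
$$\mathbb E_t\|A-U_tAU_t\|_2^2=4\langle A,LA\rangle.\tag{5}$$

For states $\tau_0,\dots,\tau_N$ with mixture $\bar\tau=\frac12\tau_0+\frac12\mathbb E_t\tau_t$, inequality (1) and the triangle inequality through $\sqrt{\bar\tau}$ give
$$\mathbb E_t\|\sqrt{\tau_t}-\sqrt{\tau_0}\|_2^2\le4\chi,\qquad \chi:=S(\bar\tau)-\tfrac12S(\tau_0)-\tfrac12\mathbb E_tS(\tau_t).\tag{6}$$

Bounding gradients of a random walk by entropy increments is a classical technique; see [16]. The next lemma is a noncommutative version that uses the entropy passed to the environment.

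**Lemma 6.** *For all $A\in\mathcal H$ and $m\ge1$,*
$$\sum_{i+j=m-1}\mathbb E_t\|\Psi^j\mathcal J_t\Psi^iA\|_2^2\le30\,\ell\,\|A\|_2^2,$$
*where the sum is over nonnegative integers.*

*Proof.* Assume $\|A\|_2=1$. Put $F=I\otimes X$ and
$$A_i=\Psi^iA,\qquad\sigma_i=\Psi^i\big(\tfrac12A^2+\tfrac12FA^2F\big).$$
Each $\sigma_i$ is a state. Since $\Psi$ commutes with conjugation by $F$, Kadison–Schwarz gives
$$A_i^2+FA_i^2F\le2\sigma_i.\tag{7}$$

*Step 1: an entropy budget.* Let $V_j:\mathcal K\to\mathcal K\otimes\mathcal E$ be a Stinespring isometry of $\Psi^j$. Put $h_j(\sigma)=S(\operatorname{Tr}_{\mathcal K}V_j\sigma V_j^\dagger)$. This equals the entropy of $\Psi^j\otimes\mathrm{id}$ applied to any purification of $\sigma$.

Fix $i,j$ and a purification $\psi$ of $\sigma_i$. Define
$$\tau_0=(\Psi^j\otimes\mathrm{id})(\psi),\qquad \tau_t=(\Psi^j\otimes\mathrm{id})(U_t\psi U_t).$$
Their mixture is $(\Psi^{j+1}\otimes\mathrm{id})(\psi)$, so the quantity in (6) is
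$$\chi_{ij}=h_{j+1}(\sigma_i)-\tfrac12h_j(\sigma_i)-\tfrac12\mathbb E_th_j(U_t\sigma_iU_t).$$
Data processing for the Holevo quantity, under the channel $\sigma\mapsto\operatorname{Tr}_{\mathcal K}V_j\sigma V_j^\dagger$, gives
$$h_j(\sigma_{i+1})-\tfrac12h_j(\sigma_i)-\tfrac12\mathbb E_th_j(U_t\sigma_iU_t)\le S(\sigma_{i+1})-S(\sigma_i).$$
Hence
$$\chi_{ij}\le h_{j+1}(\sigma_i)-h_j(\sigma_{i+1})+S(\sigma_{i+1})-S(\sigma_i).$$
This telescopes along $i+j=m-1$. We have $h_0=0$, and $h_m(\sigma_0)\le S(\sigma_m)+S(\sigma_0)$ by subadditivity. Therefore
$$\sum_{i+j=m-1}\chi_{ij}\le2S(\sigma_m)\le2\ell.\tag{8}$$

*Step 2: moving $U_t$ to the environment.* Let $b_{ijt}=\|\sqrt{\tau_t}-\sqrt{\tau_0}\|_2$, which dominates the Bures distance. By Uhlmann's theorem there is a unitary $u$ on $\mathcal E$ such that the operators
$$V'=V_jU_t,\qquad V''=(I\otimes u)V_j,\qquad\Gamma=V'-V''$$
satisfy $\|\Gamma\sqrt{\sigma_i}\|_2\le b_{ijt}$. Also $\|\Gamma\|\le2$.

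Since $\Psi$ is unital, both $V=V'$ and $V=V''$ satisfy $\operatorname{Tr}_{\mathcal E}VV^\dagger=I$. This implies $\|\operatorname{Tr}_{\mathcal E}(xV^\dagger)\|_2\le\|x\|_2$ for every $x:\mathcal K\to\mathcal K\otimes\mathcal E$. Indeed, for every $G$ on $\mathcal K$,
$$\langle G,\operatorname{Tr}_{\mathcal E}xV^\dagger\rangle=\langle(G\otimes I)V,x\rangle,\qquad\|(G\otimes I)V\|_2=\|G\|_2.$$
Now $\Psi^j(U_tGU_t-G)=\operatorname{Tr}_{\mathcal E}(\Gamma GV'^\dagger+V''G\Gamma^\dagger)$, so
$$\|\Psi^j(U_tGU_t-G)\|_2\le\|\Gamma G\|_2+\|\Gamma G^\dagger\|_2.\tag{9}$$

*Step 3: anticommutation.* Take $G=W_tA_i$ and put $g_{it}=\|A_i-U_tA_iU_t\|_2$. Since $U_tW_tU_t=-W_t$,
$$2G=(G-U_tGU_t)+W_t(A_i-U_tA_iU_t).$$
We have $\|\Gamma G^\dagger\|_2=\|\Gamma A_i\|_2$. Because $A_i$ commutes with $I\otimes Z$, we also have $W_tA_iW_t=FU_tA_iU_tF$. Thus
$$\|\Gamma G\|_2=\|\Gamma W_tA_iW_t\|_2\le\|\Gamma FA_iF\|_2+2g_{it}.$$
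By (7), $\|\Gamma A_i\|_2+\|\Gamma FA_iF\|_2\le2b_{ijt}$. Combining these facts with (9), and noting that $\mathcal J_tA_i$ is the Hermitian part of $G$,
$$\|\Psi^j\mathcal J_tA_i\|_2\le\|\Psi^jG\|_2\le b_{ijt}+\tfrac32g_{it}.$$

By (6) and (8), $\sum_{i+j=m-1}\mathbb E_tb_{ijt}^2\le8\ell$. By (5), $\sum_i\mathbb E_tg_{it}^2=4\sum_i\langle A,L\Psi^{2i}A\rangle\le4$. The sum in the lemma is therefore at most $16\ell+18\le30\ell$. ∎

*Proof of Theorem 5.* (i) Taking $A=I$ in Lemma 6 and letting $m\to\infty$ gives $\sum_{j\ge0}\mathbb E_t\|\mathcal Q^jO_t\|_2^2\le30d\ell$. In particular each $O_t$ is orthogonal to $\ker\Phi$. Put $Y_t=\Phi^{-1}O_t$ and use $\sum_j(1-x)^{2j}\ge1/(2x)$ for $x\in(0,1]$.

(ii) Let $\Pi_r$ be the spectral projection of $L$ on $\mathcal H$ for the interval $[0,2^{-r}]$, so that $\Pi_0=1$. On its range, $\Psi^j\ge1/e$ for $0\le j<2^r$. For $A\in\mathcal H$ we can thus write $\Pi_rA=2^{-r}\sum_{i<2^r}\Psi^iA'$ with $\|A'\|_2\le e\|A\|_2$. Convexity and Lemma 6 give
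$$\mathbb E_t\|\Pi_r\mathcal J_t\Pi_rA\|_2^2\le e^22^{-r}\sum_{i+j=2^r-1}\mathbb E_t\|\Psi^j\mathcal J_t\Psi^iA'\|_2^2\le C\ell\,2^{-r}\|A\|_2^2.$$
Equivalently, $\|\mathbb E_t(\Pi_r\mathcal J_t\Pi_r)^2\|\le C\ell2^{-r}$. Put
$$R=\lceil\log_2m\rceil,\qquad\zeta_r=2^{r/2}\|\Pi_r\mathcal J_\xi\Pi_r\|,\qquad\zeta^2=\sum_{r=0}^R\zeta_r^2.$$
Applying (2) on $\mathcal H$ gives $\mathbb E\zeta^2\le C\ell^2\ln(2m)$.

For a unit vector $A\in\mathcal H$, let $A^{(r)}=(\Pi_r-\Pi_{r+1})A$. Telescoping gives
$$\langle A,\mathcal J_\xi A\rangle=\langle\Pi_RA,\mathcal J_\xi\Pi_RA\rangle+\sum_{r<R}\langle A^{(r)},\mathcal J_\xi(\Pi_r+\Pi_{r+1})A\rangle.$$
Its absolute value is at most $\zeta_R2^{-R/2}+2\sum_{r<R}\zeta_r2^{-r/2}\|A^{(r)}\|_2$. Since $L>2^{-r-1}$ on the range of $\Pi_r-\Pi_{r+1}$, Cauchy–Schwarz yields
$$\langle A,\mathcal J_\xi A\rangle^2\le\zeta^2\big(1/m+8\langle A,LA\rangle\big).\tag{10}$$

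Now let $\rho$ be any state and $\omega_j=\Psi^j(\rho\otimes|0\rangle\langle0|)$. The operator $A=\sqrt{\omega_j}$ is a unit vector in $\mathcal H$, and
$$\langle A,\mathcal J_\xi A\rangle=\operatorname{Tr}(\omega_jW_\xi)=\operatorname{Tr}(\rho\,\mathcal Q^jO_\xi).$$
By (5) and (6), $\langle A,LA\rangle\le S(\omega_{j+1})-S(\omega_j)$. Summing (10) over $j$ gives, for all $\rho$ simultaneously,
$$\sum_{j<m}\operatorname{Tr}(\rho\,\mathcal Q^jO_\xi)^2\le(1+8\ell)\zeta^2.$$
Hence $\mathbb E\|\sum_{j<m}c_j\mathcal Q^jO_\xi\|^2\le\Lambda\sum_jc_j^2$ for all real coefficients $c_j$. Finally, set
$$B_t=\frac1m\sum_{j<m}\mathcal Q^jO_t,\qquad Y_t=\sum_{j<m}\frac{m-1-j}m\,\mathcal Q^jO_t.$$
Averaging the identity $1-\mathcal Q^i=\Phi\sum_{j<i}\mathcal Q^j$ over $0\le i<m$ shows that $O_t=\Phi Y_t+B_t$. Both bounds follow, using $\mathbb E_tY_t^2=\mathbb E_\xi Y_\xi^2$. ∎

### B. Learning from collapsed copies

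The operators $Y_t$ need not commute, so we need a way to estimate them together. The factor-two property of the pretty good measurement used below is due to [17]; see also [18]. Combining it with the minimax theorem follows [8,9]. We write $\|x\|_N^2=\mathbb E_tx_t^2$.

**Lemma 7.** *Let $\rho\mapsto\tau_\rho$ be a continuous map from states to states. Suppose Hermitian $A_1,\dots,A_N$ satisfy $\mathbb E_t\operatorname{Var}_{\tau_\rho}(A_t)\le v$ for all $\rho$, where $v>0$. Put $u_t(\rho)=\operatorname{Tr}(\tau_\rho A_t)$. Then there is a measurement on $\tau_\rho$ whose output satisfies $\mathbb E\|\hat u-u(\rho)\|_N^2\le3v$ for all $\rho$.*

*Proof.* Take a finite net of states $x$ with a prior $p$, and let $\bar\tau=\sum_xp_x\tau_x$. Measure with $E_y=p_y\bar\tau^{-1/2}\tau_y\bar\tau^{-1/2}$, completed arbitrarily off the support, and output $u(y)$. The outcome $y$ has distribution $p$. With $G_t=\sum_xp_xu_t(x)\tau_x$,
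$$\mathbb E(u_t(x)-u_t(y))^2=2\,\mathbb Eu_t(x)^2-2\|\bar\tau^{-1/4}G_t\bar\tau^{-1/4}\|_2^2.$$
The last squared norm is at least
$$2\operatorname{Tr}(G_tA_t)-\|\bar\tau^{1/4}A_t\bar\tau^{1/4}\|_2^2\ge2\,\mathbb Eu_t(x)^2-\operatorname{Tr}(\bar\tau A_t^2).$$
So the Bayes risk is at most $2v$ for every prior. The risk is bilinear in the prior and in the POVM indexed by the net. By the minimax theorem, one POVM has risk at most $2v$ on the whole net. The risk is uniformly continuous in $\rho$, uniformly over these POVMs, so a fine enough net gives $3v$ everywhere. ∎

Let $f_\sigma(O)=\operatorname{Tr}(\sigma O)$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm.

**Theorem 8.** *Suppose $N\ge1$ copies of $\rho$ are measured with independent reflections from an unknown $\mu$. Let $\lambda=\ln(2N)$. From the contexts, outcomes and collapsed copies one can obtain a description of a state $\hat\rho$ such that $\mathbb E\|f_{\hat\rho}-f_\rho\|_\mu^2$ is at most*

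- *(a) $C\ell^2(\lambda/N)^{2/3}$ with quantum memory;*
- *(b) $C\ell\lambda^3/N$ with quantum memory, for Pauli contexts;*
- *(c) $C\ell(d+\lambda^3)/N$ without quantum memory;*
- *(d) $C(\ell\lambda^3/N)^{1/2}$ without using the collapsed copies.*

*Proof.* Condition on the contexts and put $y_t=f_\rho(O_t)$. Averaged over the outcomes, the collapsed copies are in the state $\tau_\rho=\bigotimes_s\mathcal P_{O_s}\rho$. We first construct an estimate $\hat y$ of $y$.

(a) Apply Theorem 5(ii) with $\Lambda=C\ell^3\lambda$ and $m=\lceil(N/\Lambda)^{1/3}\rceil$. We may assume $N\ge\Lambda$, since otherwise the claim is trivial.

Let $A_t$ be the average over $s$ of $Y_t$ acting on copy $s$. Its mean is $u_t=\operatorname{Tr}(\rho\,\Phi Y_t)$, and
$$\mathbb E_t\operatorname{Var}(A_t)\le N^{-1}\operatorname{Tr}\big(\Phi(\rho)\,\mathbb E_tY_t^2\big)\le\Lambda m/N.$$
Lemma 7 gives $\hat u$ with $\mathbb E\|\hat u-u\|_N^2\le3\Lambda m/N$.

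Write $z(\sigma)_t=\operatorname{Tr}(\sigma B_t)$, so that $y=u+z(\rho)$. Choose a state $\tilde\sigma$ minimizing $\|r-\hat u-z(\sigma)\|_N$, where $r$ is the vector of outcomes, and set $\hat y=\hat u+z(\tilde\sigma)$. Put $\eta=r-y$ and $h=z(\tilde\sigma)-z(\rho)$. Optimality gives $\|h\|_N^2\le2\,\mathbb E_t[(\eta_t+u_t-\hat u_t)h_t]$, and therefore
$$\|h\|_N^2\le4\|u-\hat u\|_N^2+\frac8N\Big\|\sum_t\eta_tB_t\Big\|.$$
This holds for every realization, so dependence between $\hat u$ and $r$ is harmless.

The $r_t\in\{\pm1\}$ are independent with means $y_t$. Symmetrization and contraction give $\mathbb E\|\sum_t\eta_tB_t\|\le2\sqrt N\,\mathbb E\|B_\xi\|$. Hence
$$\mathbb E\|\hat y-y\|_N^2\le C\Big(\frac{\Lambda m}N+\sqrt{\frac\Lambda{mN}}\Big)\le C(\Lambda/N)^{2/3}.$$

(b) Let $n_t\ge1$ count the indices $s$ for which $O_s$ commutes with $O_t$. Let $A_t$ be the average of $O_t$ over those copies. It has mean $y_t$ and variance at most $1/n_t$.

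We bound $\sum_t1/n_t$ by the Caro–Wei argument. Order the indices at random, and keep $t$ if it comes first among its $n_t$ commuting indices. The kept operators pairwise anticommute, so there are at most $2n+1$ of them. Their expected number is $\sum_t1/n_t$. Lemma 7 now gives $\mathbb E\|\hat y-y\|_N^2\le3(2n+1)/N$.

(c) Measure each collapsed copy on arrival in a random Clifford basis. By [7], this gives an unbiased estimate $\hat\sigma_s$ of $\mathcal P_{O_s}\rho$ with $\operatorname{Var}\operatorname{Tr}(G\hat\sigma_s)\le3\|G\|_2^2$ for every Hermitian $G$. With $Y_t$ from Theorem 5(i), set
$$\hat y_t=\frac1N\sum_s\operatorname{Tr}\big(\mathcal P_{O_s}(Y_t)\,\hat\sigma_s\big).$$
This is unbiased with variance at most $3\langle Y_t,\Phi Y_t\rangle/N$. Thus $\mathbb E\|\hat y-y\|_N^2\le180d\ell/N$.

(d) Repeat (a) with $Y_t=0$, $\hat u=0$ and $B_t=O_t$. By (2), the error is at most $C\sqrt{\ell/N}$.

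In each case, let $\hat\rho$ minimize $\|f_\sigma-\hat y\|_N$ over states. Then $\|f_{\hat\rho}-f_\rho\|_N\le2\|\hat y-y\|_N$. By (2), the class $\{f_\sigma\}$ has worst-case Rademacher complexity at most $C\sqrt{\ell/N}$. Theorem 1 of [19], for squared loss with the noiseless labels $f_\rho(O)$, then states that with probability at least $1-1/N$ every $\sigma$ satisfies
$$\|f_\sigma-f_\rho\|_\mu^2\le2\|f_\sigma-f_\rho\|_N^2+C\ell\lambda^3/N.$$
Since the squared error never exceeds 4, the four bounds follow. ∎

On the instance of Theorem 3(a) with $T=N$, every predictor has mean squared error at least $\Delta^2/4\ge c\min\{d/N,N^{-2/3}\}$ for some $\theta$. Together with Theorem 8(a,c), this proves the sample complexity stated in the introduction.

### C. Inverse gap weighting algorithm

We use the epoch scheme of Simchi-Levi and Xu [20] with the sampling rule of Abe and Long [21]. Suppose the estimator has expected error at most $K(N+1)^{-\beta}$ for $0\le N\le T$, where $K\ge4$ and $0<\beta\le1$. Put $\alpha_q=K(k/2^q)^\beta$ and $\gamma_q=\sqrt{k/\alpha_q}$.

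**Algorithm 1.** Set $\hat f_1=0$. For epochs $q=1,2,\dots$ of length $2^q$:

1. On context $O$, compute $\hat\Delta_q(O,a)=\max_{a'}\hat f_q(O,a')-\hat f_q(O,a)$.
2. Play $a$ with probability $p_q(a|O)=1/(\nu+\gamma_q\hat\Delta_q(O,a))$, where $\nu\in[1,k]$ normalizes the probabilities.
3. Store or measure the collapsed copy, as the estimator requires.
4. At the end of the epoch, run the estimator separately on each action's data from that epoch. Set $\hat f_{q+1}(O,a)=\operatorname{Tr}(\hat\rho_aO)$.

**Theorem 9.** *Let $\lambda=\ln(2T)$. On every instance, Algorithm 1 with the corresponding estimator of Theorem 8 has regret at most*

- *(a) $Ck^{5/6}\,n\,\lambda^{1/3}\,T^{2/3}$ with quantum memory;*
- *(b) $Ck\sqrt{n\lambda^3T}$ with quantum memory, for Pauli contexts;*
- *(c) $Ck\sqrt{n(d+\lambda^3)T}$ without quantum memory;*
- *(d) $C(n\lambda^3)^{1/4}(kT)^{3/4}$ without using the collapsed copies.*

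*Proof.* Write $f(O,a)=\operatorname{Tr}(\rho_aO)$ and $\Delta(O,a)=\max_{a'}f(O,a')-f(O,a)$. Define
$$\mathcal E_q(O)=\sum_ap_q(a|O)\big(\hat f_{q+1}(O,a)-f(O,a)\big)^2.$$
Condition on the earlier epochs and let $\pi_a=\mathbb E_\mu p_q(a|O)$. Action $a$ is played $N_a\sim\mathrm{Bin}(2^q,\pi_a)$ times. Given the actions, its contexts are independent with law $p_q(a|O)\mu(dO)/\pi_a$. Since $\mathbb E(N_a+1)^{-1}\le1/(2^q\pi_a)$, Jensen's inequality gives, for a fresh context $O$,
$$\mathbb E\,\mathcal E_q(O)\le\sum_a\pi_aK(2^q\pi_a)^{-\beta}\le\alpha_q.$$

Fix $O$ and drop it from the notation. Define $w_1=1$ and
$$w_{q+1}=\frac{w_q}4+\frac k{8\gamma_q}+2\gamma_q\mathcal E_q.$$
We claim that $|\hat f_q(a)-f(a)|\le\Delta(a)/2+w_q$ for all $a$. This is clear for $q=1$. If it holds for $q$, then
$$\tfrac12\Delta(a)-2w_q\le\hat\Delta_q(a)\le\tfrac32\Delta(a)+2w_q.\tag{11}$$
The arithmetic–geometric mean inequality completes the induction:
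$$|\hat f_{q+1}(a)-f(a)|\le\frac1{8\gamma_qp_q(a)}+2\gamma_q\mathcal E_q\le\frac k{8\gamma_q}+\frac{\hat\Delta_q(a)}8+2\gamma_q\mathcal E_q\le\frac{\Delta(a)}2+w_{q+1}.$$

We have $\sum_ap_q(a)\hat\Delta_q(a)\le k/\gamma_q$. By (11), a round of epoch $q$ therefore has expected regret at most $2\sqrt{k\alpha_q}+4\,\mathbb Ew_q$. Moreover $\mathbb Ew_{q+1}\le\frac14\mathbb Ew_q+3\sqrt{k\alpha_q}$. Summing over epochs,
$$\mathrm{Regret}_T\le C\Big(1+\sum_{q:\,2^q\le2T}2^q\sqrt{k\alpha_q}\Big)\le C\sqrt K\,k^{(1+\beta)/2}\,T^{1-\beta/2}.$$
Substituting the four bounds of Theorem 8, with $\beta=\frac23,1,1,\frac12$, proves the theorem. ∎

## V. Low energy quantum state recommender system

In the application proposed in [1], the context is a Hamiltonian and the goal is to recommend the state of lowest energy. The method given there is effective when the Hamiltonians span a space of small dimension. Collapsed copies remove this requirement from the regret bound.

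Suppose the contexts are independent Hamiltonians $H=\sum_Ph_PP$, expanded in Pauli operators and normalized by $\sum_P|h_P|=1$. After choosing its action, the learner samples $P$ with probability $|h_P|$ and measures $O=-\operatorname{sign}(h_P)P$. The mean reward is $-\operatorname{Tr}(\rho_aH)$. By Jensen's inequality,
$$\operatorname{Tr}\big((\hat\rho-\rho)H\big)^2\le\sum_P|h_P|\operatorname{Tr}\big((\hat\rho-\rho)P\big)^2.$$
So the guarantee of Theorem 8(b) for the sampled Pauli operators transfers to the Hamiltonians, and the proof of Theorem 9 applies unchanged. With quantum memory the regret is $O(k\sqrt{nT\ln^3(2T)})$, even if the Hamiltonians span all $4^n$ Pauli directions.

Suppose instead that only $\|H\|\le1$ is known, and that the reward $\pm1$ comes from the test with Kraus operators $\sqrt{(I\mp H)/2}$. Consider the reflection
$$O=-H\otimes Z+\sqrt{I-H^2}\otimes X.$$
The operators $\frac12(I\pm O)(I\otimes|0\rangle)$ have absolute values $\sqrt{(I\mp H)/2}$. By polar decomposition, the learner can apply a known isometry to its collapsed copy and obtain exactly the result of measuring $O$ on $\rho_a\otimes|0\rangle\langle0|$. Theorem 9(a,c) therefore holds for arbitrary bounded Hamiltonians, at the cost of one extra qubit.

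## VI. Outlook

We have shown that measured copies retain enough information to change both the dimension dependence and the horizon exponent of the regret in quantum contextual bandits. The bounds match up to factors polynomial in $n$, $k$ and $\log T$, and we have not determined these factors.

Three further questions remain. First, the joint measurement in Lemma 7 comes from a minimax argument, and we do not know an efficient implementation. Second, our contexts are independent, and adversarial contexts may have different rates. Third, Proposition 4 leaves open the smallest number of outcomes at which the $T^{2/3}$ rate is lost.
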